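\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{property}[theorem]{Property}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lp}[1]{\|#1\|_{L^p}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tz}{\tilde z}

\begin{document}

\title{Non--negative polynomial fits to Poisson data with the Cash statistic:
generic uniqueness, and the count threshold for acceptable solutions on uniform bins}
\author{Claude}
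\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bonamente and Spence studied the existence and uniqueness of \emph{acceptable}
solutions of the maximum--likelihood equations for a straight line fitted to binned
Poisson data, that is, solutions that are non--negative in every bin. This paper treats
polynomials of every degree $d$ smaller than the number $N$ of bins. For almost every
choice of bin widths, with or without gaps, every data set is shown to have exactly one
best non--negative fit.

The main result determines when the best fit solves the maximum--likelihood equations.
Assume that the bins are adjacent and of equal width, and that the parent model is a
polynomial of degree at most $d$ whose bin means lie within a fixed factor of one
another. The expected number of counts needed for an acceptable solution is then of
order $N\ln(1+d^2/N)$, uniformly in $d$ and $N$. For a constant parent with $\lambda$
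counts per bin and $d^2\ge100N$, the probability that there is no acceptable solution is
within constant factors of $\min\{1,(d^2/N)e^{-\lambda}\}$, so that the threshold is
$\lambda=\ln(d^2/N)+O(1)$.
\end{abstract}

\noindent\textbf{Keywords:} Poisson regression; Cash statistic; Identity link;
Polynomial models; Existence of maximum--likelihood estimates

\section{Introduction}

Spectra, light curves and other histograms of independent events are usually fitted by
minimizing the $C$ statistic of Cash \cite{cash}, which is the Poisson deviance. The
statistic remains valid when many bins are empty, but it requires the model to be
non--negative. A model that is linear in its parameters does not meet this requirement
automatically, and all solutions of the maximum--likelihood equations may have to be
rejected.

For the straight line, this difficulty was analyzed by Bonamente and Spence \cite{bs}.
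They reduced the equations to a single one, and proved that data with two or more
occupied bins have at most one acceptable solution. They showed that such a solution
exists for a large number of uniformly distributed counts in a large number of bins,
provided that the last bin is occupied. For data without an acceptable solution they
prescribed the best of three one--parameter lines, so that each data set is assigned a
non--negative fit. The covariance matrix of the estimates was later obtained in
\cite{b23}.

Two questions arise for a model with more parameters. The first is whether every data set
has a unique best fit among \emph{all} non--negative models, including data with fewer
occupied bins than parameters. The second is how many counts are needed for the
maximum--likelihood equations to have an acceptable solution. Without such a solution the
best fit lies on the boundary of the parameter space, and it predicts exactly zero counts
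in some bin.

This paper addresses both questions for polynomials of any degree $d<N$, where $N$ is the
number of bins. Theorem~\ref{thm:unique} shows that the first has a positive answer for
almost every binning. Theorem~\ref{thm:main}, which is the main result, answers the second
for adjacent bins of equal width. If the parent is a polynomial of degree at most $d$ with
bin means between $\lambda$ and $\kappa\lambda$, and $s=d^2/N$, the probability $\pi_0$
that there is no acceptable solution satisfies
\[
\begin{aligned}
e^{-K\lambda/s}&\le\pi_0\le Ke^{-c\lambda/s} &&(s\le100),\\
1-(1-e^{-\kappa\lambda})^{s/300}&\le\pi_0\le Kse^{-\lambda} &&(s\ge100),
\end{aligned}
\]
with positive constants $c,K$ that depend only on $\kappa$. The required number of counts
is therefore of order $N\ln(1+d^2/N)$. For a constant parent and large $s$, the threshold
is located to within a bounded number of counts per bin. For $d=1$, the asymptotic
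condition of \cite{bs} is replaced by finite--sample exponential bounds, which need neither
a constant parent nor a count in the last bin.

Section~\ref{sec:methods} sets up the problem and reviews related work, and
Section~\ref{sec:unique} deals with uniqueness. Section~\ref{sec:poly} collects
inequalities for polynomials on a uniform grid, which are used in Section~\ref{sec:approx}
to compare the best fit with an explicit approximation. The threshold is derived in
Section~\ref{sec:threshold}, and conclusions are drawn in Section~\ref{sec:discussion}.

\section{Methods for the polynomial fit of Poisson data}
\label{sec:methods}

\subsection{Data model and acceptable solutions}

The bins $I_1,\dots,I_N$ are non--overlapping intervals, ordered from left to right, with
widths $\Delta x_i>0$. They may be separated by gaps. Bin $i$ contains $y_i$ counts, and it
is \emph{occupied} if $y_i>0$. For $1\le d<N$, let $W$ be the space of vectors
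\[
\mu_i=\int_{I_i}f(x)\,dx,\qquad i=1,\dots,N,
\]
where $f$ is a polynomial of degree at most $d$. The fit statistic is
\[
C(\mu)=2\sum_{i=1}^N\bigl(\mu_i-y_i+y_i\ln(y_i/\mu_i)\bigr).
\]
In an empty bin the logarithmic term and the ratio $y_i/\mu_i$ are read as zero, and
$C=+\infty$ if $\mu_i=0$ in an occupied bin.

\begin{definition}[Best fit and acceptable solution]
A \emph{best fit} is a minimizer of $C$ among the non--negative vectors of $W$. An
\emph{acceptable solution} is a non--negative $\mu\in W$ with $C(\mu)<\infty$ that solves
the maximum--likelihood equations
\begin{equation}
\sum_{i=1}^N\frac{y_i}{\mu_i}\,q_i=\sum_{i=1}^Nq_i\qquad\text{for all }q\in W.
\label{eq:ML}
\end{equation}
\end{definition}

For $d=1$ this is the notion of acceptability of \cite{bs}, stated without reference to a
parameterization. Since $C$ is convex, every acceptable solution is a best fit. A best fit
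that is positive in all bins is an acceptable solution.

\begin{property}[Zeros of a binned polynomial]
\label{prop:zeros}
If $\mu_i=0$, then $f$ has a root in the interior of $I_i$. A polynomial of degree at most
$d$ whose integrals vanish on $d+1$ bins is therefore zero. Hence $\dim W=d+1$, and any
$d+1$ components are linearly independent functionals on $W$.
\end{property}

\subsection{Related results for count data and polynomial models}

Thresholds for the existence of maximum--likelihood estimates with many parameters are
known for logistic regression \cite{cs} and for Poisson regression with the logarithmic
link \cite{kb,lr}, under Gaussian designs. In those models the estimate fails to exist by
escaping to infinity, and there is no positivity constraint. For the identity link,
Marschner \cite{marschner} gave a stable algorithm for the constrained fit, and Moore and
Davenport \cite{md} proved finite--sample bounds on the Euclidean error of a constrained
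estimate. When a Euclidean bound is converted to a bound in each bin, as in
Lemma~\ref{lem:point} below, it yields positivity only from about $d\min(d^2,N)$ counts.
Alternatively, about $N\ln N$ counts fill all the bins, and then the best fit is
positive for a trivial reason. Theorem~\ref{thm:main} replaces these two sufficient
conditions with one that is also necessary in order of magnitude.

The scale $d^2$ is familiar from non--negative quadrature on equidistant nodes
\cite{wilson} and, up to a logarithm, from polynomial least squares with uniform random
samples \cite{cdl}. Equation~\ref{eq:ML} says that the ratios $y_i/\mu_i$ are non--negative
quadrature weights, and the lower bounds in this paper use the classical device of a
polynomial that rules out such weights. The upper bounds require more than the existence of
weights, since these must have the form $y_i/\mu_i$ with $\mu\in W$ non--negative also in
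the empty bins.

\section{Uniqueness of the best non--negative fit}
\label{sec:unique}

The argument of this section is one of convex duality. It follows the pattern used by
Lindsay \cite{lindsay} for mixture likelihoods, combined with a general position condition
of the kind used by Tibshirani \cite{tib} for the lasso.

\begin{definition}[Short rule]
A \emph{short rule} of degree $d$ is a vector $\nu\ge0$, with at most $d$ non--zero
components, such that $\sum_i\nu_iq_i=\sum_iq_i$ for all $q\in W$.
\end{definition}

The existence of a short rule depends on the bins and not on the counts.

\begin{theorem}[Existence and uniqueness of the best fit]
\label{thm:unique}
Let $1\le d<N$.
\begin{itemize}
\item[(a)] Every data set has a best fit. It is unique if more than $d$ bins are occupied.
\item[(b)] If there is no short rule, the best fit is unique for every data set. If the bin
edges are rational, the converse also holds.
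\item[(c)] Fix the left edge of $I_1$ and the lengths, possibly zero, of the gaps. For all
widths $(\Delta x_1,\dots,\Delta x_N)$ outside the zero set of a non--zero polynomial, there
is no short rule of any degree $d<N$.
\item[(d)] For adjacent bins of equal width, there is no short rule if $d+1$ is a prime
divisor of $N$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) On non--negative vectors, $C$ is lower semi--continuous and tends to infinity with
$\max_i\mu_i$. It is finite for $f=1$, so that it attains a finite minimum. The terms of
the occupied bins are strictly convex. Any two best fits therefore agree in these bins, and
Property~\ref{prop:zeros} applies.

(b) Let $\mu$ and $\mu'$ be best fits. The constraints are linear, so the Kuhn--Tucker
conditions hold at $\mu$. They provide $\nu\ge0$ with $\nu_i\mu_i=y_i$ for all $i$ and
$\sum\nu_iq_i=\sum q_i$ on $W$. The two fits agree in the occupied bins and have the same
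value of $C$, so that $\sum\mu_i'=\sum\mu_i$. Hence
\[
0=\sum_i\nu_i(\mu_i'-\mu_i)=\sum_{i:\,y_i=0}\nu_i\mu_i'.
\]
It follows that $\mu_i'=\mu_i$ whenever $\nu_i>0$. If $\nu$ is not a short rule, then
$\mu'=\mu$ by Property~\ref{prop:zeros}.

Conversely, let the edges be rational and let $\nu$ be a short rule. By
Property~\ref{prop:zeros}, its non--zero components are the unique solution of a rational
linear system. Choose an integer $a>0$ such that all $y_i=a\nu_i\Delta x_i$ are integers.
For these data $\mu_i=a\Delta x_i$ is an acceptable solution. Some non--zero $q\in W$
vanishes on the support of $\nu$, and then $\sum q_i=0$. Thus $\mu+tq$ is a best fit for
all small $|t|$.

(c) For a set $J$ of $d$ bins, form the matrix whose rows are the integrals of
$1,x,\dots,x^d$ over each bin of $J$ and over the union of all bins. Its determinant is a
polynomial in the widths, which vanishes if a short rule is supported in $J$. Choose
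$j\notin J$, and evaluate this polynomial with unit widths on $J\cup\{j\}$ and zero widths
elsewhere. After subtracting the first $d$ rows from the last, the rows belong to $d+1$
distinct bins, so the determinant is not zero. The product of these polynomials over all
$J$ and $d$ has the required property.

(d) For such bins, $W$ consists of the polynomials of degree at most $d$ in the index $i$.
A short rule would give a monic integer polynomial $q$ of degree $d$, vanishing on its
support, with $\sum_iq(i)=0$. Expand it in falling factorials,
$q(i)=\sum_{k\le d}a_k(i-1)_k$, with integers $a_k$ and $a_d=1$. Then
\[
0=\frac1N\sum_{i=1}^Nq(i)=\sum_{k=0}^d\frac{a_k\,(N-1)_k}{k+1}.
\]
The prime $d+1$ divides the denominator of the last term only, and it does not divide
$(N-1)\cdots(N-d)$. The sum cannot be zero.
\end{proof}

\begin{remark}[Comparison with the extended linear model]
The three lines used in \cite{bs} in the absence of an acceptable solution are a constant
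and the two lines that vanish at an end of the range. For data with at least one count,
each is positive in all bins. When Equation~\ref{eq:ML} has no acceptable solution, none of
them can thus be a best fit, and the fit of Theorem~\ref{thm:unique} has a strictly smaller
statistic. In the example of \cite{bs} with $N=100$ and $y_{38}=y_{89}=1$, the best of the
three lines has $C=15.081$, while $\mu_i=2(i-1)/4950$ has $C=15.079$.
\end{remark}

\section{Analytical properties of polynomials on uniform bins}
\label{sec:poly}

From now on the bins are adjacent and of equal width, so that $W$ is the space of
polynomials of degree at most $d$ in the index $i$. The counts are independent, with
\begin{equation}
y_i\sim\mathrm{Poiss}(\mu_i^0),\qquad\mu^0\in W,\qquad
0<\lambda\le\mu_i^0\le\kappa\lambda.
\label{eq:parent}
\end{equation}
The letters $c$ and $K$ denote positive constants that depend only on $\kappa$ and may
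change from line to line. The notation $a\lesssim b$ means $a\le Kb$, and $a\asymp b$ means
$a\lesssim b\lesssim a$.

\subsection{Notation}

Products and ratios of vectors are taken bin by bin. Set $m_i=\mu_i^0/\lambda\in[1,\kappa]$
and
\[
\ip uv=\sum_im_iu_iv_i,\qquad\|u\|^2=\ip uu,\qquad\|u\|_\infty=\max_i|u_i|.
\]
Projections and adjoints refer to this inner product. The kernel of an operator $T$ is
defined by $(Tu)_j=\ip{T(j,\cdot)}u$. A kernel has \emph{bounded sums} if
$\sum_i|T(j,i)|\lesssim1$ for all $j$ and $\sum_j|T(j,i)|\lesssim1$ for all $i$.

Let $V_k$ be the space of vectors $u(i)/m_i^k$, where $u$ is a polynomial of degree at most
$kd$. Thus $V_1$ consists of the ratios $\mu/\mu^0$ with $\mu\in W$. It contains the
constants, and $V_kV_l\subset V_{k+l}$, so the spaces $V_k$ increase with $k$. Finally, let
\[
s=\frac{d^2}N,\qquad i'=\min(i,N+1-i),\qquad
\ell_i=\min\Bigl(1,s,\sqrt{s/i'}\Bigr),\qquad\ell_*=\max_i\ell_i=\min(1,s).
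\]
Splitting the sum at $i'=\max(s,1/s)$ gives the first of the following bounds, and the
second is immediate:
\begin{equation}
\sum_i\ell_i^3\lesssim s\ell_*,\qquad\#\{i:\ell_i\ge a\}\le2s/a^2\quad(a>0).
\label{eq:ell}
\end{equation}

Markov's polynomial inequality \cite{be} will be used twice. It states that a polynomial
$u$ of degree at most $D$ on an interval of length $L$ satisfies
$\max|u'|\le(2D^2/L)\max|u|$.

\begin{property}[The Fej\'er polynomial]
\label{prop:fejer}
The relation $\Phi_k(\sin^2\alpha)=\sin^2(k\alpha)/(k\sin\alpha)^2$ defines a polynomial of
degree $k-1$, with $\Phi_k(0)=1$ and $0\le\Phi_k(x)\le\min\{1,1/(k^2x)\}$ on $[0,1]$. By
Markov's polynomial inequality, $\Phi_k(x)\ge1/2$ for $0\le x\le1/(4k^2)$.
\end{property}

\subsection{Local bounds}

The first lemma shows that $\ell_i$ bounds the leverage of bin $i$. Its proof uses the
classical difference equation of the discrete Chebyshev polynomials.

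\begin{lemma}[Value of a polynomial in one bin]
\label{lem:point}
For $q\in V_9$ and all $j$, $q_j^2\lesssim\ell_j\|q\|^2$. Consequently, the kernel $\Pi$ of
the projection onto any subspace of $V_9$ satisfies
$\|\Pi(j,\cdot)\|^2=\Pi(j,j)\lesssim\ell_j$ and
$|\Pi(j,i)|\lesssim\sqrt{\ell_i\ell_j}$.
\end{lemma}

\begin{proof}
It suffices to prove $u_j^2\lesssim\ell_j$ for a polynomial $u$ of degree at most $D=9d$
with $\sum_iu_i^2=1$. Clearly $u_j^2\le1$.

This already gives $u_j^2\lesssim s$ if $N<16D^2$. Otherwise, by Markov's polynomial
inequality, $|u|$ is at least half of its maximum on $[1,N]$ throughout a subinterval of
length $(N-1)/(4D^2)$. The subinterval contains at least $cN/D^2$ integers, and again
$u_j^2\lesssim s$.

For the remaining bound, consider the operator that maps $u$ to
\[
(i-1)(N-i+1)(u_i-u_{i-1})-i(N-i)(u_{i+1}-u_i),\qquad i=1,\dots,N.
\]
It is symmetric for the standard inner product, and it maps $i^k$ to $k(k+1)i^k$ plus terms
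of lower degree. Its eigenvalues on the polynomials of degree at most $D$ are thus at most
$D(D+1)$, and summation by parts gives
\[
\sum_{i=1}^{N-1}i(N-i)(u_{i+1}-u_i)^2\le2D^2.
\]
By symmetry assume $j=j'$, and let $L=\lfloor\sqrt{jN}/(4D)\rfloor\le N/4$. If $L=0$, then
$u_j^2\le1\lesssim\sqrt{s/j}$. If $L\ge1$, then $a(N-a)\ge jN/4$ for $j\le a\le j+L-2$. The
Cauchy--Schwarz inequality gives $(u_i-u_j)^2\le8D^2L/(jN)$ for $j\le i<j+L$, and an average
over these $i$ yields
\[
u_j^2\le\frac2L+\frac{16D^2L}{jN}\lesssim\sqrt{s/j}.
\]
The statements on $\Pi$ follow by taking $q=\Pi(j,\cdot)$, and from
$\Pi(j,i)=\ip{\Pi(j,\cdot)}{\Pi(i,\cdot)}$.
\end{proof}

The projection kernel is next localized by multiplication with a fast decreasing
polynomial, a standard technique of approximation theory (see, e.g., \cite{it}).

\begin{lemma}[Localized reproducing kernels]
\label{lem:kernel}
For $1\le k\le8$ there is an operator $T_k$ with bounded sums such that
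\[
T_kq=q\ \text{ for }q\in V_k,\qquad T_k(j,\cdot)\in V_{k+2},\qquad
|T_k(j,i)|\lesssim\min(\ell_i,\ell_j).
\]
Moreover, $|T_1(j,\cdot)|\le\zeta_j$ for a vector $\zeta_j\in V_4$ with
$\ip{\zeta_j}1\lesssim1$.
\end{lemma}

\begin{proof}
Define $\theta_i\in(0,\pi)$ by $\cos\theta_i=1-(2i-1)/N$, and let
$\rho_{ij}=1+d|\theta_i-\theta_j|$. Since $d\sin\theta_i\asymp\sqrt{si'}$,
\[
\ell_i\asymp\min\Bigl(1,\frac s{1+d\sin\theta_i}\Bigr),\qquad\text{and hence}\qquad
\ell_i\lesssim\rho_{ij}\ell_j.
\]
If $\rho_{ij}\le a$, then $|\cos\theta_i-\cos\theta_j|\le(a/d)(\sin\theta_j+a/d)$. For
$a\ge1$, the number of such $i$ is
$\lesssim1+a(d\sin\theta_j+a)/s\lesssim a^2/\ell_j$. A sum over dyadic values of $a$ gives
\begin{equation}
\sum_i\rho_{ij}^{-3}\lesssim1/\ell_j.
\label{eq:rho}
\end{equation}
Let $J(\theta)=\Phi_{\lfloor d/2\rfloor+1}(\sin^2(\theta/2))^2$, an even non--negative
trigonometric polynomial of degree at most $d$, and let
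\[
\varphi_j(i)=\frac{m_j}{m_i}\cdot
\frac{J(\theta_i-\theta_j)+J(\theta_i+\theta_j)}{1+J(2\theta_j)}.
\]
The last numerator is even in $\theta_i$, so it is a polynomial of degree at most $d$ in
$\cos\theta_i$. Thus $\varphi_j\in V_1$, and $\varphi_j(j)=1$. The distance of
$\theta_i+\theta_j$ from $2\pi\mathbb Z$ is at least $|\theta_i-\theta_j|$, so that
$|\varphi_j(i)|\lesssim\rho_{ij}^{-4}$ by Property~\ref{prop:fejer}.

With $\Pi_k$ the projection onto $V_k$, set $T_k(j,i)=\Pi_{k+1}(j,i)\varphi_j(i)$. Its rows
lie in $V_{k+2}$. It reproduces $q\in V_k$ because $\varphi_jq\in V_{k+1}$. Also,
\[
|T_k(j,i)|\lesssim\sqrt{\ell_i\ell_j}\,\rho_{ij}^{-4}
\lesssim\min(\ell_i,\ell_j)\,\rho_{ij}^{-3},
\]
and the sums are bounded by Equation~\ref{eq:rho}. For the last claim take
$\zeta_j=\Pi_2(j,\cdot)^2/\ell_j+\ell_j\varphi_j^2$.
\end{proof}

Deviations of the fit will be measured by a function that is quadratic near zero and linear
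at infinity.

\begin{property}[The function $\psi$]
\label{prop:psi}
The function $\psi(x)=x^2/(1+|x|)$ is even and convex, with $\psi(0)=0$ and
$\psi(ax)\le a^2\psi(x)$ for $a\ge1$. By Jensen's inequality, for weights $a_i\ge0$ with
$\sum a_i\lesssim1$,
\begin{equation}
|x|\le\sum_ia_i|x_i|\quad\text{implies}\quad\psi(x)\lesssim\sum_ia_i\psi(x_i).
\label{eq:jensen}
\end{equation}
For $0<\delta\le1$ and $|a|\le\delta/2$,
\begin{equation}
|x|\le1+\psi(x),\qquad|x|\le\delta+\frac{2\psi(x)}\delta,\qquad
|ax|\le\delta\psi(x)+\frac{a^2}\delta.
\label{eq:young}
\end{equation}
The first follows from $|x|-\psi(x)=|x|/(1+|x|)$. The other two follow by separating the
cases $|x|\le\delta$ and $|x|\le1$, respectively.
\end{property}

\section{An approximate solution of the maximum--likelihood equations}
\label{sec:approx}

Let $z=y/\mu^0$, and represent a model $\mu$ by the ratio $r=\mu/\mu^0\in V_1$. Up to an
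additive constant, $C=2\lambda\ip1{r-z\ln r}$. A best fit $r$ therefore satisfies
\begin{equation}
\ip{1-z/r}{r-g}\le0\qquad\text{for every non--negative }g\in V_1.
\label{eq:VI}
\end{equation}
This inequality will be applied to a second--order expansion $g$ of the solution. The second
order makes the remainder depend on $\sum\ell_i^3$. At first order it would depend on
$\sum\ell_i^2$, which can contain an additional factor $\ln d$.

\subsection{Construction}

When $s$ is large, the bins near the two ends have leverage of order one, and they are left
out of the expansion. Fix a level $\eta$, with $\eta=\ell_*$ if $s<1$ and $0<\eta\le1$ if
$s\ge1$. Set
\[
A=\{i:\ell_i>\eta\},\qquad B=\{i:\ell_i\le\eta\},\qquad\gamma_i=\min(\ell_i,\eta),
\]
\[
\xi=(z-1)\mathbf 1_B,\qquad\tz=1+\xi.
\]
Thus $\tz$ equals $z$ on $B$ and $1$ on $A$, and $A$ is empty if $\eta=\ell_*$. All
constants in this section are independent of $\eta$.

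Let $P$ be the projection onto $V^0=\{q\in V_1:q=0\text{ on }A\}$. Let $Q$ be the projection
onto the orthogonal complement of $V^0$ in $\{\mathbf 1_Bq:q\in V_1\}$. Then
\begin{equation}
P(i,i)\lesssim\gamma_i,\qquad\operatorname{rank}Q\le\dim V_1-\dim V^0\le|A|.
\label{eq:PQ}
\end{equation}
The approximate solution is $g\in V_1$, where
\[
Z=P\xi,\qquad v=Z(Z-\xi),\qquad U=Pv,\qquad h=Z+U,\qquad g=1+h.
\]
Note that $g=1$ on $A$. With $T=T_1$, its error is described by
\[
w=T_6^*\xi,\qquad G=T^*Q(\xi+v),\qquad R=G+h^2-Z^2+w(h^2-U),
\]
\[
\cE=\sum_{i\in A}(z_i-1)^2+\|R\|^2+\|h^3\|^2.
\]
The vector $w$ is a smoothed version of the noise, and it satisfies
\begin{equation}
\ip\xi u=\ip wu\qquad\text{for all }u\in V_6.
\label{eq:w}
\end{equation}
Finally, $\cG$ is the event that $Z$, $U$, $w$ and $G$ are at most $\varepsilon$ in absolute
value in every bin. Here $\varepsilon\le1/4$ is a positive constant, depending only on
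$\kappa$, which is chosen small enough for the next two lemmas. The event that all bins of
$A$ are occupied is denoted by $\cO$.

\subsection{Distance from the best fit}

\begin{lemma}[Reconstruction of a model from the data]
\label{lem:sampling}
On $\cG$ there is an operator $S$ with bounded sums such that
\begin{equation}
q=S(\tz q)\ \text{ for all }q\in V_1,\qquad|S(j,i)|\lesssim\ell_j,\qquad
\sum_i|S(j,i)|\,\tz_i\lesssim1.
\label{eq:S}
\end{equation}
Consequently $\ip1{\psi(q)}\lesssim\ip\tz{\psi(q)}$ for $q\in V_1$. On $\cG\cap\cO$ the best
fit is unique.
\end{lemma}

\begin{proof}
Since $T(j,\cdot)q\in V_4$, Equation~\ref{eq:w} gives $T(\tz q)=q+T(wq)$. Regard $w$ as a
multiplication operator. For small $\varepsilon$, the matrices of $Tw$ and $wT$ have
absolute row and column sums at most $1/2$. By the Neumann series, the corresponding sums
for $(I+Tw)^{-1}$ and $(I+wT)^{-1}$ are at most $2$. The operator
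\[
S=(I+Tw)^{-1}T=T(I+wT)^{-1}
\]
has bounded sums and satisfies $q=S(\tz q)$. The second expression gives
$|S(j,i)|\lesssim\ell_j$. The first gives the last bound in Equation~\ref{eq:S}, because for
every $a$
\[
\sum_i|T(a,i)|\,\tz_i\le\ip{\zeta_a}{1+\xi}=\ip{\zeta_a}{1+w}\lesssim1.
\]
By Equation~\ref{eq:jensen}, $\psi(q_j)\lesssim\sum_i|S(j,i)|\tz_i\psi(q_i)$, and a sum over
$j$ gives the stated consequence. The difference $q$ of two best fits vanishes in the
occupied bins. On $\cO$ this implies $\tz q=0$, and hence $q=0$.
\end{proof}

\begin{lemma}[Error of the approximate solution]
\label{lem:energy}
On $\cG$, every best fit $r$ satisfies
\begin{equation}
\ip{1+\tz}{\psi(r-g)}\lesssim\cE.
\label{eq:energy}
\end{equation}
If in addition $r_j=0$, then $\ell_j\cE\ge c$.
\end{lemma}

\begin{proof}
On $\cG$ one has $1/2\le g\le3/2$. Put $q=r-g$. The identity $1/g=1-h+h^2-h^3/g$ gives
\[
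\tz/g-1=(\xi+v-h)+(h^2-Z^2)+\xi(h^2-U)-\tz h^3/g.
\]
The vector $\xi+v$ is supported on $B$, and $h=P(\xi+v)$. Since $Tq=q$, it follows that
$\ip{\xi+v-h}q=\ip{Q(\xi+v)}q=\ip Gq$. Equation~\ref{eq:w} applies to $(h^2-U)q\in V_3$, and
therefore
\begin{equation}
\ip{\tz/g-1}q=\ip Rq-\ip{\tz h^3/g}q.
\label{eq:gradient}
\end{equation}

The terms of Equation~\ref{eq:VI} are now bounded from below. In a bin of $B$, since
$r\le\frac32(1+|q|)$,
\[
(1-z/r)q=\frac{zq^2}{rg}-(z/g-1)q\ \ge\ \tfrac49\,\tz\psi(q)-(\tz/g-1)q,
\]
where the fraction is zero in an empty bin. In a bin of $A$, where $g=\tz=1$,
\[
(1-z/r)q\ \ge\ \tfrac12\psi(q)-3(z-1)^2.
\]
Indeed, if $|z-1|\le|q|/2$, the left side is $q(q-(z-1))/r\ge q^2/(2r)\ge\psi(q)/2$.
Otherwise $\psi(q)\le4(z-1)^2$, and the left side is
$r+z/r-1-z\ge-(1-\sqrt z)^2\ge-(z-1)^2$.

Equations~\ref{eq:VI} and \ref{eq:gradient} thus give an upper bound for
$\ip\tz{\psi(q)}$. By Lemma~\ref{lem:sampling} it can be written as
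\[
\ip{1+\tz}{\psi(q)}\le
K\Bigl(\sum_{i\in A}(z_i-1)^2+\ip{|R|}{|q|}+\ip{\tz|h|^3}{|q|}\Bigr),
\]
with $K\ge1$ independent of $\varepsilon$. Let $\delta=1/(2K)$, and take $\varepsilon$ so
small that $|R|$ and $|h|^3$ are at most $\delta/2$ on $\cG$. By Equation~\ref{eq:young}, the
last two inner products add up to at most
\[
\delta\ip{1+\tz}{\psi(q)}+\delta^{-1}\bigl(\|R\|^2+\ip\tz{h^6}\bigr).
\]
The first term is absorbed in the left side, and
$\ip\tz{h^6}=\ip{1+w}{h^6}\le2\|h^3\|^2$. This proves Equation~\ref{eq:energy}.

If $r_j=0$, then $|q_j|\ge1/2$. Equation~\ref{eq:jensen} gives
$1/6\le\psi(q_j)\lesssim\sum_i|T(j,i)|\psi(q_i)\lesssim\ell_j\cE$.
\end{proof}

\subsection{Size of the random terms}

Write $\Lp X=(\E|X|^p)^{1/p}$. The quadratic term $v$ is treated by the method of decoupling
\cite{pg}, carried out here by Poisson thinning.

\begin{lemma}[Linear and quadratic forms of the noise]
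\label{lem:moments}
Let $2\le p\le6\lambda/\ell_*$ and $\tau=p/\lambda$, and let $u$ be a fixed vector.
\begin{itemize}
\item[(a)] $\Lp{\ip u\xi}\lesssim\sqrt\tau\,\|u\|+\tau\|u\|_\infty$. The last term may be
omitted if $s\ge1$ or $u\in V_2$.
\item[(b)] If $s\ge1$ or $u\in V_1$, then $\Lp{\ip uv}\lesssim\tau\sigma(u)$, where
$\sigma(u)^2=\sum_i\gamma_iu_i^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $|t|\le\lambda/\|u\|_\infty$,
\[
\ln\E e^{t\ip u\xi}=\sum_{i\in B}\mu_i^0\bigl(e^{tu_i/\lambda}-1-tu_i/\lambda\bigr)
\le t^2\|u\|^2/\lambda.
\]
Combine this with $|x|^p\le(p/t)^p(e^{tx}+e^{-tx})$ at
$t=\min(\sqrt{p\lambda}/\|u\|,\lambda/\|u\|_\infty)$ to obtain the bound. Next,
\begin{equation}
\|u\|_\infty\lesssim\sqrt{\ell_*}\,\|u\|\qquad\text{if }s\ge1\text{ or }u\in V_2,
\label{eq:regular}
\end{equation}
trivially in the first case and by Lemma~\ref{lem:point} in the second. Since
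$\tau\ell_*\le6$, the last term may then be omitted.

(b) Let $H=(I-P)uP$, with $u$ acting by multiplication, so that $\ip uv=-\ip{H\xi}\xi$. The
trace of $H$ is zero. Its diagonal $D_a=H(a,a)$ therefore satisfies $\ip D1=0$, and it
vanishes on $A$.

Assign each count to one of two groups by the toss of a fair coin. This gives independent
Poisson vectors $y^+$ and $y^-$ with means $\mu^0/2$. Part (a), with $\lambda/2$ in place of
$\lambda$ in its proof, applies to $\xi^\pm=(2y^\pm/\mu^0-1)\mathbf 1_B$. For $a,b\in B$,
\[
\E[\xi_a^+\xi_b^-\mid y]=\xi_a\xi_b-\delta_{ab}\,y_a/(\mu_a^0)^2,
\]
and consequently
\begin{equation}
\ip{H\xi}\xi=\E\bigl[\ip{H\xi^+}{\xi^-}\mid y\bigr]+\lambda^{-1}\ip D\xi.
\label{eq:decouple}
\end{equation}
If $u\in V_1$, the range of $H$ lies in $V_2$. Equation~\ref{eq:regular} thus holds on this
range under either hypothesis. Apply (a) conditionally on $\xi^+$, then Minkowski's
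inequality, and then (a) again with Equation~\ref{eq:PQ}:
\[
\Lp{\ip{H\xi^+}{\xi^-}}^2\lesssim\tau\,\bigl\|\,\|uP\xi^+\|\,\bigr\|_{L^p}^2
\le\tau\sum_im_iu_i^2\Lp{(P\xi^+)_i}^2\lesssim\tau^2\sigma(u)^2.
\]
Conditional expectation does not increase this norm.

For the second term of Equation~\ref{eq:decouple}, $D_a$ is a component of
$H(\cdot,a)=(I-P)(uP(\cdot,a))$, so that $|D_a|\lesssim\sqrt{\ell_*}\,\|uP(\cdot,a)\|$.
Moreover, $P(i,a)^2\lesssim\gamma_i\ell_*$ and $\sum_am_aP(i,a)^2\lesssim\gamma_i$. It
follows that $\|D\|_\infty\lesssim\ell_*\sigma(u)$ and
$\|D\|\lesssim\sqrt{\ell_*}\,\sigma(u)$. By (a), the $L^p$ norm of this term is
$\lesssim\sigma(u)/\lambda\le\tau\sigma(u)$.
\end{proof}

\begin{lemma}[Probability of $\cG$ and moments of $\cE$]
\label{lem:good}
For $6\le p\le6\lambda/\ell_*$ and $\tau=p/\lambda$,
\[
\Pr(\cG^c)\lesssim\frac{s\ell_*}{\eta^2}\,(K\tau\eta)^{p/2},\qquad
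\|\cE\|_{L^{p/6}}\lesssim\tau|A|+\tau^3s\ell_*.
\]
\end{lemma}

\begin{proof}
The first step is to show that
\begin{equation}
\Lp{X_i}\lesssim\sqrt{\tau\gamma_i}\qquad\text{for }X=Z,\,U,\,w,\,G.
\label{eq:pointwise}
\end{equation}
Note that $\tau\gamma_i\le\tau\eta\le6$. For $Z_i=\ip{P(i,\cdot)}\xi$, use
Lemma~\ref{lem:moments}(a). For $U_i$, part (b) gives
\begin{equation}
\Lp{U_i}\lesssim\tau\sigma_i,\qquad
\sigma_i^2=\sum_j\gamma_jP(i,j)^2\lesssim\eta\gamma_i.
\label{eq:U}
\end{equation}
By Lemma~\ref{lem:kernel}, both the largest component and the squared norm of
$\mathbf 1_BT_k(\cdot,i)$ are $\lesssim\gamma_i$. With $k=6$, part (a) gives the bound for
$w_i$. If $A$ is empty, then $G=0$. Otherwise $s\ge1$, and
$G_i=\ip{QT(\cdot,i)}{\xi+v}$. Both parts of Lemma~\ref{lem:moments} apply, and
\[
\Lp{G_i}\lesssim\sqrt\tau\,\|QT(\cdot,i)\|
\le\sqrt\tau\,\|\mathbf 1_BT(\cdot,i)\|\lesssim\sqrt{\tau\gamma_i}.
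\]
This proves Equation~\ref{eq:pointwise}. The operator norm of $T$ is bounded by Schur's
test, so the squared Hilbert--Schmidt norm of $QT$ is $\lesssim\operatorname{rank}Q$. Hence
also $\sum_i\Lp{G_i}^2\lesssim\tau|A|$.

Each of the four vectors $X$ lies in $V_8$. The identity $X=T_8X$ and H\"older's inequality
give $\|X\|_\infty^p\le K^p\sum_i\ell_i|X_i|^p$. Since $\gamma_i/\eta\le1$ and $p\ge4$,
\[
\E\|X\|_\infty^p\le(K\tau\eta)^{p/2}\sum_i\ell_i(\gamma_i/\eta)^{p/2}
\le(K\tau\eta)^{p/2}\,\eta^{-2}\sum_i\ell_i^3.
\]
Markov's inequality and Equation~\ref{eq:ell} give the bound on $\Pr(\cG^c)$.

By Minkowski's inequality,
\[
\|\cE\|_{L^{p/6}}\lesssim\sum_{i\in A}\|z_i-1\|_{L^{p/3}}^2
+\sum_i\|R_i\|_{L^{p/3}}^2+\sum_i\|h_i^3\|_{L^{p/3}}^2.
\]
If $A$ is not empty then $\tau\le6$, and the proof of Lemma~\ref{lem:moments}(a) gives
$\Lp{z_i-1}^2\lesssim\tau$. Write $R=G+U(2Z+U-w)+wh^2$. H\"older's inequality with
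Equations~\ref{eq:pointwise} and \ref{eq:U} now yields
\[
\|\cE\|_{L^{p/6}}\lesssim\tau|A|+\tau^3\sum_i(\gamma_i\sigma_i^2+\gamma_i^3).
\]
Finally, by the symmetry of $P$ and $2\gamma_i\gamma_j\le\gamma_i^2+\gamma_j^2$,
\[
\sum_i\gamma_i\sigma_i^2=\sum_{i,j}\gamma_i\gamma_jP(i,j)^2
\le\sum_{i,j}\gamma_i^2P(i,j)^2\lesssim\sum_i\gamma_i^3\lesssim s\ell_*.\qedhere
\]
\end{proof}

\section{Number of counts required for an acceptable solution}
\label{sec:threshold}

\subsection{Data without an acceptable solution}

\begin{lemma}[Empty bins near an end of the range]
\label{lem:lower}
(a) If $s\le100$, there is an integer $b\le\min(N,K/s)$ such that no acceptable solution
exists when the first $b$ bins are all empty.

(b) If $s\ge100$, there is an integer $b$ with $s/300\le b\le N$ such that no acceptable
solution exists when at least one of the first $b$ bins is empty.
\end{lemma}

\begin{proof}
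By Equation~\ref{eq:ML}, it suffices to find $q\in W$ that is non--negative in the occupied
bins and has $\sum_iq_i<0$.

(a) Let $k=\lceil d/4\rceil$, $L=N/k^2\le16/s$, and $\omega_t=\Phi_k(t/N)^4$ for
$t=0,\dots,N-1$. By Property~\ref{prop:fejer},
\[
\sum_t\omega_t\ge\frac L{64},\qquad
\sum_tt\,\omega_t\le\sum_{t\ge1}t\min\{1,(L/t)^4\}\lesssim L^2.
\]
The smallest integer $b$ that exceeds $\sum t\omega_t/\sum\omega_t$ satisfies $b\le N$ and
$b\lesssim1+L\lesssim1/s$. The polynomial $q_i=(i-1-b)\,\omega_{i-1}$ has degree $4k-3\le d$,
a negative sum, and non--negative values for $i>b$.

(b) Let $b$ be the largest odd integer not exceeding $s/100$, so that $s/300\le b\le N$. Let
$k=\lceil2\sqrt{N/b}\,\rceil$. Given an empty bin $j\le b$, define
\[
q_{j+t}=\Phi_k(t/N)^{4b}\prod_{a=1}^b\Bigl(\frac{t^2}{a^2}-1\Bigr).
\]
Its degree is at most $8\sqrt{bN}+2b\le10\sqrt{bN}\le d$. One has $q_j=-1$, and $q_i=0$ for
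all other $1\le i\le j+b$. For $b<t<N$, the inequality $b!\ge(b/e)^b$ gives
\[
0\le q_{j+t}\le\Bigl(\frac b{4t}\Bigr)^{4b}\Bigl(\frac{et}b\Bigr)^{2b}
=\Bigl(\frac{eb}{16t}\Bigr)^{2b}.
\]
These terms add up to at most $(e/16)^{2b}\,b/(2b-1)<1$.
\end{proof}

\subsection{Effect of emptying one bin}

Close to the threshold there can be many empty bins, and it must be shown that few
locations are harmful. For each data vector $y$ choose one best fit $r(y)$, and let
$y^{(j)}$ be $y$ with its $j$--th component set to zero.

\begin{definition}[Critical bin]
A bin $j\in B$ is \emph{critical} if $z_j\le2$ and $r(y^{(j)})_j=0$.
\end{definition}

\begin{lemma}[Number of critical bins]
\label{lem:critical}
There is $\eta_0\in(0,1)$, depending only on $\kappa$, with the following property. If
$s\ge1$, $\lambda\ge1$ and $\eta\le\eta_0$, then on $\cG\cap\cO$ there are at most
$K\lambda\cE$ critical bins.
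\end{lemma}

\begin{proof}
Write $r=r(y)$ and $q=r-g$. By Equation~\ref{eq:energy}, at most $K\cE$ bins have
$r_j\le1/4$. Consider a critical bin with $r_j>1/4$, and let $r'=r(y^{(j)})$. Then
$y^{(j)}\ne y$, so that $z_j>0$. Define $u_i=r_i'/r_i-1$ in the bins occupied by $y$, and
$u_i=0$ elsewhere.

Apply Equation~\ref{eq:VI} to the data $y$ with competitor $r'$, and to the data $y^{(j)}$
with competitor $r$. Since $r'_j=0$, the sum of the two inequalities is
\[
\sum_{i\ne j}m_iz_i\frac{u_i^2}{1+u_i}\le m_jz_j\le2\kappa.
\]
Together with $u_j=-1$, this gives $\ip z{\psi(u)}\lesssim1$.

Let $A'=\{i\in A:z_i<1/2\}$, so that $|A'|\le4\cE$. Outside $A'$ one has $\tz\le2z$. On $A'$
one has $\tz=1$ and $z\ge1/(\kappa\lambda)$, because these bins are occupied. With
$|u|\le1+\psi(u)$, it follows that
\begin{equation}
\sum_{i\notin A'}\tz_i\psi(u_i)\lesssim1,\qquad
\tz_i|u_i|\lesssim
\begin{cases}1+\tz_i,&i\notin A',\\ \lambda,&i\in A'.\end{cases}
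\label{eq:u}
\end{equation}
On $\cO$, $\tz$ vanishes in all empty bins, so that $\tz(r'-r)=\tz ru$. Equation~\ref{eq:S}
applied to $r'-r$ gives
\[
r_j\lesssim\sum_i|S(j,i)|\,\tz_i\,r_i\,|u_i|.
\]
Here $r_i\le2+3\psi(q_i)$, since $r_i>2$ implies $q_i\ge1/2$ and $\psi(q_i)\ge q_i/3$. Use the
second inequality of Equation~\ref{eq:young} with $\delta=\sqrt\eta$,
Equations~\ref{eq:S} and \ref{eq:u}, and $\ell_j\le\eta$, to obtain
\[
\sum_{i\notin A'}|S(j,i)|\,\tz_i|u_i|\lesssim\sqrt\eta+\ell_j/\sqrt\eta\lesssim\sqrt\eta.
\]
The remaining terms are bounded with Equation~\ref{eq:u}. The result is
\[
r_j\le K\sqrt\eta+K\sum_i|S(j,i)|\,\beta_i,\qquad
\beta_i=(1+\tz_i)\psi(q_i)+\lambda\,\mathbf 1_{A'}(i)\,(1+\psi(q_i)),
\]
with $K$ independent of $\eta$. Choose $\eta_0$ so that $K\sqrt{\eta_0}\le1/8$. Every
critical bin with $r_j>1/4$ then satisfies $\sum_i|S(j,i)|\beta_i\ge c$. The vector $\beta$
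does not depend on $j$, and $\sum_i\beta_i\lesssim\lambda\cE$ by Equation~\ref{eq:energy}.
Since $S$ has bounded sums, a sum over $j$ completes the proof.
\end{proof}

\subsection{The threshold}

\begin{theorem}[Probability of an acceptable solution]
\label{thm:main}
Consider $N$ adjacent bins of equal width, a degree $1\le d<N$, and independent counts that
satisfy Equation~\ref{eq:parent}. Let $s=d^2/N$, and let $\pi_0$ be the probability that
there is no acceptable solution. There are constants $c,K>0$, depending only on $\kappa$,
such that
\begin{itemize}
\item[(a)] $e^{-K\lambda/s}\le\pi_0\le Ke^{-c\lambda/s}$, if $s\le100$;
\item[(b)] $1-(1-e^{-\kappa\lambda})^{s/300}\le\pi_0\le Kse^{-\lambda}$, if $s\ge100$.
\end{itemize}
The upper bounds also hold for the probability $\pi_1\ge\pi_0$ that the best fit is not
unique or vanishes in some bin.
\end{theorem}

\begin{proof}
The bins are empty independently, each with probability at least $e^{-\kappa\lambda}$. Both
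lower bounds follow from Lemma~\ref{lem:lower}.

\emph{Upper bound in (a).} Take $\eta=\ell_*$, so that $A$ is empty and $\cO$ always holds.
Note that $\ell_*\le s\le100\ell_*$. By Lemmas~\ref{lem:sampling} and \ref{lem:energy},
\[
\pi_1\le\Pr(\cG^c)+\Pr(\ell_*\cE\ge c).
\]
Let $p=\delta\lambda/\ell_*$, with a small constant $\delta$. If $p<6$, the bound holds by
the choice of a large $K$. Otherwise Lemma~\ref{lem:good} applies with $\tau\ell_*=\delta$.
It gives $\Pr(\cG^c)\lesssim(K\delta)^{p/2}$ and
$\|\ell_*\cE\|_{L^{p/6}}\lesssim\delta^3$. By Markov's inequality,
\[
\pi_1\lesssim(K\delta)^{p/2}+(K\delta^3)^{p/6}\le2e^{-p}
\]
when $\delta$ is small enough.

\emph{Upper bound in (b).} It may be assumed that $se^{-\lambda}\le1$, so that $\lambda>4$.
Here $\ell_*=1$. Apply Lemma~\ref{lem:good} with $p=3\lambda$, and fix $\eta\le\eta_0$ so
small that $3K\eta\le e^{-2}$. From now on $\eta$ is a constant that depends only on
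$\kappa$, and $|A|\lesssim s$ by Equation~\ref{eq:ell}. This application of the lemma, and a
second one with $p=6$, give
\begin{equation}
\Pr(\cG^c)\lesssim se^{-3\lambda},\qquad\E\,\cE\lesssim s/\lambda.
\label{eq:final}
\end{equation}
Each of the events $\cG^c$, $\cO^c$ and $\{\cE>e^\lambda\}$ thus has probability
$\lesssim se^{-\lambda}$.

Outside these events the best fit is unique. If it vanishes in bin $j$, then $y_j=0$, and by
Lemma~\ref{lem:energy} the bin belongs to the non--random set
\[
B_0=\{j\in B:\ell_j\ge ce^{-\lambda}\},\qquad|B_0|\lesssim se^{2\lambda}.
\]
For $j\in B_0$, the event $\cH_j=\cO\cap\{r(y^{(j)})_j=0\}$ is independent of $y_j$. Since
$\E z_j=1$, one has $\Pr(z_j\le2)\ge1/2$, and therefore
\[
\Pr(\cH_j,\ y_j=0)\le e^{-\lambda}\Pr(\cH_j)
\le2e^{-\lambda}\Pr(\cO,\ j\text{ is critical}).
\]
Sum over $j\in B_0$, using Lemma~\ref{lem:critical} on $\cG$ and the bound $|B_0|$ on its
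complement. With Equation~\ref{eq:final},
\[
\pi_1\lesssim se^{-\lambda}+e^{-\lambda}\bigl(\lambda\,\E\,\cE+|B_0|\Pr(\cG^c)\bigr)
\lesssim se^{-\lambda}+(se^{-\lambda})^2\lesssim se^{-\lambda}.\qedhere
\]
\end{proof}

\begin{corollary}[Threshold in the number of counts]
\label{cor:threshold}
Consider any sequence of problems as in Theorem~\ref{thm:main}, with $\kappa$ fixed. Let
$\Lambda=\sum_i\mu_i^0$ be the expected number of counts, and let
$\Lambda_*=N\ln(1+d^2/N)$.
\begin{itemize}
\item[(a)] If $\Lambda/\Lambda_*\to\infty$, then $\pi_0\to0$. If $\Lambda/\Lambda_*\to0$,
then $\pi_0\to1$.
\item[(b)] If $\mu_i^0=\lambda$ in all bins and $d^2\ge100N$, then
\[
\pi_0\asymp\min\Bigl\{1,\frac{d^2}Ne^{-\lambda}\Bigr\}
\]
with absolute constants. In this case $\pi_0\to0$ if and only if
$\lambda-\ln(d^2/N)\to+\infty$, and $\pi_0\to1$ if $\lambda-\ln(d^2/N)\to-\infty$.
\end{itemize}
\end{corollary}

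\begin{proof}
One has $\Lambda/\Lambda_*\asymp\lambda/\ln(1+s)$, and it is enough to argue along
subsequences. For $s\le100$ this ratio is of order $\lambda/s$, and
Theorem~\ref{thm:main}(a) applies. Let $s\ge100$. If the ratio tends to infinity, then
$se^{-\lambda}\to0$. If it tends to zero, then along a further subsequence either $s$ is
bounded and $\lambda\to0$, or $se^{-\kappa\lambda}\to\infty$. In both cases the lower bound
of Theorem~\ref{thm:main}(b) tends to one. For part (b) take $\kappa=1$, and note that the
same lower bound is at least $1-\exp(-se^{-\lambda}/300)$.
\end{proof}

\begin{example}[Three ranges of the degree]
For a straight line, $\pi_0$ lies between $e^{-K\Lambda}$ and $Ke^{-c\Lambda}$ for every
$N\ge2$. For $d\approx\sqrt N$, any prescribed probability of success below one is reached
with a bounded number of counts per bin, at which a fixed fraction of the bins is expected
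to be empty. For $d\approx N^{3/4}$ and a constant parent, the transition is at
$\lambda=\frac12\ln N+O(1)$. This is asymptotically half of what is needed to fill all the
bins, and the expected number of empty bins there is of order $\sqrt N$.
\end{example}

\section{Discussion and conclusions}
\label{sec:discussion}

The existence and uniqueness results of \cite{bs} have been carried from the straight line
to polynomials of any degree $d<N$. For almost every choice of bin widths, each data set has
one and only one best non--negative fit, whatever the number of counts. No auxiliary models
are needed to define it. For $d>1$ the fit is the solution of a convex program, and no
reduction to a single equation is claimed.

For uniform bins and a polynomial parent whose means are within a fixed factor of one
another, the best fit becomes a solution of the maximum--likelihood equations at a number of
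counts of order $N\ln(1+d^2/N)$. The lower bounds involve only empty bins near one end of
the range. The matching upper bounds show that no other feature of the data changes the
order of the threshold. For a constant parent and $d^2\ge100N$, these empty bins account for
the probability of failure up to a constant factor.

The constants have not been optimized, and the limiting value of $\pi_0$ inside the window
$\lambda=\ln(d^2/N)+O(1)$ is not determined here. Theorem~\ref{thm:main} does not cover gaps
or unequal bins. Its constants also depend on $\kappa$, so that it gives no uniform
statement for a parent that falls to zero at an end of the range. The simulations of
\cite{bs} indicate that acceptable solutions are less frequent for such parents, even with
many counts.

\end{document}
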